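# Variable Selection with Many Responses: The Exact Trade-off between Samples and Responses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to find the $k$ active variables among $p$ in a linear regression with $q$ responses. The responses are observed on the same $n$ samples and have independent Gaussian coefficients with unknown variances. The answer can be far smaller than both $k$ and $\log p$. For fixed $n$ and $k$, the critical number of responses has exact order $p^{2k/\nu}$, where $\nu$ is an explicit codimension. For growing $k$, the critical sample size is

$$n_*=\sqrt{2k+\frac{4k\log(p/k)}{\log(1+s^2q/k)}}$$

whenever $n_*=o(k)$, where $s/k$ is the smallest permitted coefficient variance. Both thresholds are all-or-nothing: above them almost every active variable can be found, and below them no positive fraction can. They hold for independent regressors, and for all well-conditioned correlated regressors when $q/k\to\infty$. A simple screening rule attains $n_*$ when $q/k\to0$.

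## I. Introduction

In multivariate linear regression one observes $n$ samples of a $q$-dimensional response and $p$ regressors, related by

$$\mathbf Y_i=\mathbf a_1X_{i1}+\dots+\mathbf a_pX_{ip}+\boldsymbol\epsilon_i,\qquad 1\le i\le n. \tag{1}$$

Suppose that only $k$ of the vectors $\mathbf a_j$ are nonzero. In genomic assays samples are expensive, but one sample can carry thousands of responses. We ask to what extent responses can replace samples in finding the active variables.

Firouzi, Rajaratnam and Hero [1] proposed Predictive Correlation Screening (PCS) for this model, as the first stage of a two-stage experiment (see also [2]). Their false discovery theory keeps $n$ fixed as $p\to\infty$. Their recovery guarantee, however, takes $n$ of order $\log p$, and its error bound $q/p$ worsens as responses are added. This leaves open whether recovery is possible with fixed $n$, and what the smallest first stage is. We answer both questions for random coefficients of the kind used in their simulations.

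Sharp thresholds for (1) are known for the group LASSO [3], and for optimal selection with $k$ and $q$ fixed [4]. In both, $n$ grows at least like $\log p$. With uncorrelated coefficients, an exact response covariance can identify on the order of $n^2$ variables [5], and the error probability decays exponentially in $q$ under rank conditions on the design [6], [7].

The closest guarantee we know for $n\ll k$ is that of Fengler et al. [8], who study the complex version of the model for activity detection in wireless networks. It requires $n^2\gtrsim k\log^2(p/k)$ and $q\gg k$, and it does not locate the threshold.

Our setting differs from that of Ramesh, Murthy and Tyagi [9], where every response has a fresh design. There, on the order of $(k/n)^2\log p$ responses are necessary and sufficient. With a shared design we find a law of this form only down to $n^2\asymp k\log(p/k)$. Below that point the required $q/k$ grows exponentially, and near $n^2=2k$ it becomes infinite. The all-or-nothing transition is analogous to the one proved for a single response by Reeves, Xu and Zadik [10].

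We obtain three groups of results. First, for every fixed $n$ and $k$ we find the critical number of responses, with no logarithmic gap. Second, for $n\ll k\ll p$ we find the threshold with its sharp constant, and give conditions under which the familywise error rate (FWER) vanishes at the same threshold. Third, we show that pooling squared covariances over the responses is optimal when $q\ll k$.

Section II states the model and Section III the thresholds. Section IV describes the selection rules. Section V gives the consequence for two-stage designs. Proofs are in the appendix.

## II. Multivariate regression with random coefficients

Write (1) as $\mathbb Y=\mathbb X\mathbf A^T+\sigma\mathbb N$, where $\mathbb X$, $\mathbf A$ and $\mathbb N$ are independent. Fix constants $0<s<1$, $b>s$ and $\kappa\ge1$. We assume the following.

- The rows of the $n\times p$ matrix $\mathbb X$ are i.i.d. $N(0,\Sigma_x)$, where $\Sigma_x$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. The columns of $\mathbb X$ are denoted by $x_1,\dots,x_p\in\mathbb R^n$.
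- The entries of $\mathbb N$ are i.i.d. $N(0,1)$.
- There is an unknown set $S$ of size $k$ such that the columns $\mathbf a_j\sim N(0,d_jI_q)$, $j\in S$, are independent and the other columns of $\mathbf A$ vanish.
- The unknown parameter $\theta=(\sigma^2,(d_j)_{j\in S})$ lies in the set $\Theta$ defined by

$$s/k\le d_j\le b/k,\qquad \sigma^2\ge0,\qquad v:=\sigma^2+\sum_{j\in S}d_j\le1 .$$

Thus each response has variance at most one, and each active variable contributes at least $s/k$ to it. Some assumption on $\mathbf A$ is unavoidable when $n\le k$, since any $k$ columns of $\mathbb X$ then span $\mathbb R^n$.

A *selector* knows $k,s,b$ and maps $(\mathbb X,\mathbb Y)$ to a set $\hat S$ of size $k$. Its FWER is $P(\hat S\ne S)$. The best guaranteed fraction of correct selections is

$$\Psi=\sup_{\hat S}\ \inf_{S,\theta}\ E|\hat S\cap S|/k .$$

Given $\mathbb X$, the $q$ columns of $\mathbb Y$ are i.i.d. $N(0,K)$, where

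$$K=K(S,\theta)=\sigma^2I_n+\sum_{j\in S}d_jx_jx_j^T .$$

The sample version of $K$ is $\hat K=\mathbb Y\mathbb Y^T/q$. Both lie in the space $\mathbb S$ of symmetric $n\times n$ matrices, which has dimension $D=n(n+1)/2$. We equip $\mathbb S$ with the trace inner product and the Frobenius norm $\|\cdot\|$.

## III. Asymptotic theory

Define

$$\nu=\begin{cases}k\left(n-\frac{k+1}2\right),&k<n,\\[2pt] \max\{D-k-1,\,0\},&k\ge n,\end{cases}\qquad t=\frac{s^2q}{k},\qquad \ell=\log\frac pk .$$

The integer $\nu$ counts the dimensions of $K$ that remain after the $k+1$ unknown variances have been fitted. The number $t$ acts as a signal-to-noise ratio in each of these dimensions.

Our first result concerns the fixed-sample regime of [1].

**Proposition 1.** *Fix $n,k\ge1$ and let $p\to\infty$.*

*(i) If $q^\nu/p^{2k}\to\infty$, some selector has FWER tending to zero, uniformly in $S$, $\theta$ and $\Sigma_x$.*

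*(ii) If $q^\nu/p^{2k}\to0$, then $\Psi\to0$, even if $\Sigma_x$ is known.*

Hence exact recovery is possible with enough responses if and only if $n(n+1)/2\ge k+2$. The next result lets the sparsity grow.

**Proposition 2.** *Let $k\to\infty$, $k=o(p)$ and $n=o(k)$. Assume that $\Sigma_x=I$ or that $q/k\to\infty$. Put*

$$R=\frac{\nu\log(1+t)}{2k\ell}.$$

*(i) If $\liminf R>1$, then $\Psi\to1$.*

*(ii) If $\limsup R<1$, then $\Psi\to0$.*

No relation between $\log k$ and $\log p$ is required. When $q/k\to\infty$, the selector in (i) does not use $\Sigma_x$ and its guarantee is uniform in $\Sigma_x$. Correlation between regressors therefore does not move the threshold in that regime.

Under two further conditions, all errors disappear at the same threshold.

**Proposition 3.** *In Proposition 2(i), suppose that $q/k\to\infty$, that $k\le p^{1-c_0}$ for a fixed $c_0>0$, and that $\nu\ge4n+4$. Then some selector has FWER tending to zero uniformly.*

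The condition on $\nu$ holds as soon as $n\ge\sqrt{2k}+9$.

## IV. Covariance matching and pooled screening

When $q/k\to\infty$ we use *covariance matching*. Given a tolerance $w\ge2$, say that a $k$-set $U$ *fits* if

$$\max_{j\in U}|x_j|^2\le wn\qquad\text{and}\qquad\min_{\theta'\in\Theta}\|\hat K-K(U,\theta')\|\le wn/\sqrt q. \tag{2}$$

The selector returns any set that fits, with $w\to\infty$ sufficiently slowly. Refinements for Proposition 3 and for $q\asymp k$ are given in the appendix. All of these rules search over subsets.

*Pooled screening* takes only $O(n^2(p+q))$ operations. With $\hat v=\operatorname{tr}\hat K/n$, it selects the $k$ largest scores

$$\Lambda_j=x_j^T(\hat K-\hat vI)x_j .$$

PCS ranks a variable by an order statistic of its $q$ associations with the responses. The score $\Lambda_j$ instead averages all $q$ squared covariances and centers the result.

**Proposition 4.** *Let $k\to\infty$, $k=o(p)$, $n=o(k)$ and $\Sigma_x=I$. Fix $\varepsilon>0$. Pooled screening has $E|\hat S\cap S|/k\to1$, uniformly over the parameters satisfying*

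$$n^2\ge(4+\varepsilon)\frac{k^2\ell}{s^2}\Big(\frac1q+\sum_{j\in S}d_j^2\Big). \tag{3}$$

Since $\sum d_j^2\le b/k$, condition (3) matches the threshold of Proposition 2 when $q=o(k)$. For $q\ge k$ it asks for $n^2$ of order $k\log(p/k)$.

## V. Optimal first-stage sample allocation

In the two-stage design of [1], the first stage assays all $p$ variables on $n$ samples, and the second assays only the $k$ selected variables. The smallest useful first stage is as follows.

**Proposition 5.** *Let $k\to\infty$ and $k=o(p)$, with $\Sigma_x=I$ or $q/k\to\infty$. Suppose that*

$$n_*=\sqrt{2k+4k\ell/\log(1+t)}$$

*is $o(k)$, and fix $\varepsilon\in(0,1)$. Then $\Psi\to1$ if $n\ge(1+\varepsilon)n_*$, and $\Psi\to0$ if $n\le(1-\varepsilon)n_*$. In the first case the FWER can be made to vanish if $q/k\to\infty$ and $k\le p^{1-c_0}$.*

For example, if $q=p^\beta$ and $k=p^{o(1)}$, then $n_*\sim\sqrt{2k(1+2/\beta)}$, which contains no factor of $\log p$. For fixed $k$, Proposition 1 can identify the exact integer. With $k=100$ and $q=p\to\infty$, 25 samples suffice to recover every active variable, whereas $\Psi\to0$ with 24.

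## VI. Conclusion

With a shared design, responses substitute for samples according to the law $\nu\log(1+s^2q/k)=2k\log(p/k)$. The substitution ends at about $\sqrt{2k}$ samples.

We have not treated $k\to\infty$ with $n$ of order $k$ or larger, nor found the constant for correlated regressors when $q=O(k)$. We also do not know whether the threshold for growing $k$ can be reached in polynomial time when $q/k$ stays away from zero.

## References

[1] H. Firouzi, B. Rajaratnam, A. O. Hero. Predictive correlation screening: Application to two-stage predictor design in high dimension. arXiv:1303.2378, 2013.

[2] H. Firouzi, A. O. Hero, B. Rajaratnam. Two-stage sampling, prediction and adaptive regression via correlation screening. arXiv:1502.06189, 2015.

[3] G. Obozinski, M. J. Wainwright, M. I. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.

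[4] Y. Jin, B. D. Rao. Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Trans. Inf. Theory*, 2013.

[5] P. Pal, P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.*, 2015.

[6] A. Koochakzadeh, H. Qiao, P. Pal. On fundamental limits of joint sparse support recovery using certain correlation priors. *IEEE Trans. Signal Process.*, 2018.

[7] S. Khanna, C. R. Murthy. On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning. *IEEE Trans. Inf. Theory*, 2022.

[8] A. Fengler, S. Haghighatshoar, P. Jung, G. Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inf. Theory*, 2021.

[9] L. Ramesh, C. R. Murthy, H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Trans. Inf. Theory*, 2021.

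[10] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.

[12] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[13] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.

[14] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[16] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.

## Appendix

### Preliminaries

Constants $C,c$ may depend on $s,b,\kappa$, and also on $n,k$ when these are fixed. Subscripts indicate further dependence. We use the following standard results.

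**(a)** Let $z\sim N(0,I_n)$ and $M\in\mathbb S$. Then $\langle M,zz^T-I\rangle$ has variance $2\|M\|^2$. If $\|M\|_{op}<1/2$, then

$$\log Ee^{\langle M,zz^T-I\rangle}\le\frac{\|M\|^2}{1-2\|M\|_{op}}.$$

**(b)** (Gaussian isoperimetry.) Let $f$ be $L$-Lipschitz on a subset $\Omega$ of standard Gaussian space. If $P(\Omega,\ f\le a)\ge1/2$, then $P(\Omega,\ f>a+Lu)\le e^{-u^2/2}$.

**(c)** Let $P_K=N(0,K)^{\otimes q}$. If $K,K'\succeq\lambda I$, Taylor's formula for $\log\det$ gives $\mathrm{KL}(P_K\|P_{K'})\le q\|K-K'\|^2/(4\lambda^2)$.

**(d)** [11, Ch. 6] For a finite Borel measure $\mu$ on a Euclidean space, $\sup_{\epsilon>0}\epsilon^{-m}\mu(B(y,\epsilon))$ is finite for all $y$ outside a set of zero Hausdorff measure $\mathcal H^m$.

**(e)** (The slicing theorem [12], in the functional form of [13].) An even log-concave density on $\mathbb R^N$ with covariance $aI$ is bounded by $(C/a)^{N/2}$, with $C$ universal.

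**(f)** [14] A nonzero, nonnegative polynomial $f$ of degree at most four in Gaussian variables satisfies $P(f\le\epsilon Ef)\le C\epsilon^{1/4}$.

Put $\Delta=\hat K-K$. Given $\mathbb X$, we may write $\Delta=K^{1/2}(ZZ^T/q-I)K^{1/2}$, where $Z$ is a standard Gaussian $n\times q$ matrix. If $\operatorname{proj}_H$ is the orthogonal projection onto a subspace $H\subset\mathbb S$ determined by $\mathbb X$, then

$$E[\|\Delta\|^2\mid\mathbb X]=\frac{(\operatorname{tr}K)^2+\|K\|^2}q,\qquad E[\|\operatorname{proj}_H\Delta\|^2\mid\mathbb X]\le\frac{2\|K\|_{op}^2\dim H}q. \tag{4}$$

In particular $E\|\Delta\|^2\le6n^2/q$. If $\nu>0$ then $k\le n^2$. Markov's inequality and a chi-square tail bound therefore show that, with probability at least $1-C/w$, the set $S$ satisfies (2) with $\theta'=\theta$.

For a set $W$ of variables, let $V_W=\operatorname{span}\{I,\ x_jx_j^T:j\in W\}$, and let $\Pi_W$ be the projection onto $V_W^\perp$. Rank-one matrices span $\mathbb S$, so $\dim V_W=\min(|W|+1,D)$ almost surely.

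For a competing $k$-set $U$, write

$$T=U\setminus S,\qquad r=|T|,\qquad \Pi=\Pi_{U\cap S},\qquad G(e)=\sum_{j\in T}e_jx_jx_j^T .$$

Let $\mathcal E_U(\epsilon)$ be the event that $\max_{j\in T}|x_j|^2\le wn$ and $\|\Pi(K-G(e))\|\le\epsilon$ for some $e\in[s/k,b/k]^r$. If $\|\Delta\|\le wn/\sqrt q$ and $U$ fits, then $\mathcal E_U(2wn/\sqrt q)$ occurs.

**Lemma 1.** *Let $\mathcal D=[s/(2k),2b/k]^r$, and suppose that $h=\epsilon/(wn\sqrt r)\le s/(2k)$. Then*

$$\mathbf 1_{\mathcal E_U(\epsilon)}\le h^{-r}\int_{\mathcal D}\mathbf 1\{\|\Pi(K-G(e))\|\le2\epsilon\}\,de .$$

*Proof.* Let $e$ witness the event, and let $\xi$ be uniform on $[-h,h]^r$. Then $e+\xi\in\mathcal D$ and $E_\xi\|G(\xi)\|^2\le rh^2w^2n^2/3=\epsilon^2/3$. By Markov's inequality, the integrand equals one on a set of volume at least $\frac23(2h)^r\ge h^r$. ∎

**Lemma 2.** *Let $k\ge n$ and $\nu>0$. Put $N=\nu+r$ and $N_r=N\min\{1,r/(2n+2)\}$. If $u=k\epsilon/(n\sqrt r)\le s/2$, then*

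$$P(\mathcal E_U(\epsilon))\le(C_w/u)^r\,\big(Cun/\sqrt N\big)^{N_r}.$$

*Proof.* Condition on $\mathbb X_S$ and fix $e\in\mathcal D$. The projection $\Pi$ has rank $N$. The rows of $\mathbb X_T\operatorname{diag}(e)^{1/2}$ are independent Gaussian vectors with a common covariance at least $aI$, where $a=s/(2\kappa k)$. Diagonalizing that covariance gives

$$G(e)=\sum_{j=1}^ra_j(z_j+\mu_j)(z_j+\mu_j)^T,$$

with $a_j\ge a$, fixed vectors $\mu_j$, and independent standard Gaussian vectors $z_j$.

The characteristic function of a noncentral chi-square variable is dominated in modulus by that of a central one. Hence $|Ee^{i\langle M,G(e)\rangle}|\le\varphi(aM)^r$, where $\varphi(M)=\det(I+4M^2)^{-1/4}$. Take $M\sim N(0,\lambda^2\Pi)$ in $\mathbb S$. Then

$$P(\|\Pi(K-G(e))\|\le2\epsilon)\le e^{2\lambda^2\epsilon^2}Ee^{-\lambda^2\|\Pi(K-G(e))\|^2/2}\le e^{2\lambda^2\epsilon^2}E\varphi(aM)^r. \tag{5}$$

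The function $\varphi^{2m}$ is the characteristic function of the difference $\Xi$ of two independent standard Wishart matrices with $m$ degrees of freedom. For $m\ge n+1$ the Wishart density is log-concave. Thus $\Pi\Xi$ has an even log-concave density with covariance $4mI_N$. By (e),

$$E\varphi(aM)^{2m}=Ee^{-\lambda^2a^2\|\Pi\Xi\|^2/2}\le\big(C/(\lambda a\sqrt m)\big)^N .$$

If $r\ge2n+2$, use this with $m=\lfloor r/2\rfloor$. Otherwise use $m=n+1$ together with Jensen's inequality, $E\varphi^r\le(E\varphi^{2n+2})^{r/(2n+2)}$. In both cases the choice $\lambda^2=N_r/\epsilon^2$ bounds (5) by $(Ck\epsilon/\sqrt{rN})^{N_r}$. Now apply Lemma 1, in which $h=u/(wk)$. ∎

**Lemma 3.** *Let $\Sigma_x=I$, $n\to\infty$ and $n=o(k)$. For a deterministic vector $c$ with $\|c\|_\infty\le b/k$, put $F(c)=\sum_{j\in S}c_j(x_jx_j^T-I)$. Uniformly in $c$, $\theta$ and $q$,*

$$\|F(c)\|=n|c|+O_P(k^{-1/2}),\qquad \|F(c)\|_{op}=O_P(\sqrt{n/k}),$$

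$$\|\Delta\|^2=(v^2+o_P(1))\,n^2/q,\qquad \|\Delta\|_{op}=O_P(\sqrt{n/q}+n/q),$$

$$\|\hat K-vI\|^2=(1+o_P(1))\,n^2(v^2/q+|d|^2),\qquad \min(1,t)\,\|\hat K-vI\|_{op}=O_P(\sqrt{n/k}).$$

*Proof.* The first two operator norm bounds follow from Bernstein's inequality and a $1/4$-net of the sphere, as in [15, Thm. 4.6.1]. They imply the third, since $K=vI+F(d)$.

We have $E\|F(c)\|^2=n(n+1)|c|^2$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\|F(c)\|\le4\|c\|_\infty^2E\|\mathbb X_S\|_{op}^2\le C/k,\qquad \operatorname{Var}(\|\Delta\|\mid\mathbb X)\le C\|K\|_{op}^2(n+q)/q^2 .$$

The last quantity is $o_P(n^2/q)$. With (4), this proves the first two Frobenius estimates. The third follows because $\langle F(d),\Delta\rangle=O_P(n|d|/\sqrt q)$, again by (4). ∎

### Proof of Proposition 1(i)

Here $\nu>0$ and $q\to\infty$.

*Dimension count.* We compute tangent spaces as in Terracini's lemma. For $z_1,\dots,z_k\in\mathbb R^n$, let

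$$V=\operatorname{span}\{I,z_1z_1^T,\dots,z_kz_k^T\},\qquad L_j=\{z_jy^T+yz_j^T:y\in\mathbb R^n\}.$$

Outside a null set, $\dim(V+L_1+\dots+L_r)$ has a constant value, which we write as $k+1+\nu_r$. Then $\nu_0=0$. Submodularity of dimension and symmetry in the indices give $\nu_{r+1}+\nu_{r-1}\le2\nu_r$.

Since $z_jz_j^T\in L_j$, the orthogonal complement of $V+L_1+\dots+L_k$ consists of the traceless symmetric matrices that annihilate every $z_j$. Its dimension is $\binom{n-k+1}2-1$ if $k<n$, and zero otherwise. Hence $\nu_k=\nu$, and concavity gives

$$\nu_r\ge r\nu/k,\qquad 1\le r\le k. \tag{6}$$

*Small balls.* The density of any $2k$ columns of $\mathbb X$ is at most $\kappa^{2kn}$ times their density under i.i.d. $N(0,\kappa)$ entries. Each event considered below involves at most $2k$ columns, so it suffices to bound its probability under the latter law.

Fix $W=U\cap S$ and condition on $\mathbb X_W$. Let $\mu$ be the law of $\Pi G(e)$ when $e$ is uniform on $\mathcal D$. It is the image of an absolutely continuous law under the polynomial map

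$$\Phi(z_1,\dots,z_r)=\Pi\sum_{j\le r}z_jz_j^T .$$

For almost every $\mathbb X_W$, the differential of $\Phi$ has almost everywhere the rank

$$m=(k+1+\nu_r)-(k-r+1)=\nu_r+r.$$

Near a point of that rank, some linear image of $\Phi$ in $\mathbb R^m$ is a submersion. Linear maps into $\mathbb R^m$ send $\mathcal H^m$-null sets to Lebesgue-null sets, and submersions pull null sets back to null sets. Thus $\mu\ll\mathcal H^m$. By (d), the function

$$H_W(y)=\sup_{\epsilon>0}\epsilon^{-m}\mu(B(y,\epsilon))$$

is finite $\mu$-almost everywhere.

The conditional law of $\Pi K=\Pi\sum_{j\in S\setminus W}d_jx_jx_j^T$ is at most $C\mu$, uniformly in $\theta$. Indeed, the $N(0,\kappa d_jI)$ density is at most $C$ times the $N(0,\kappa e_jI)$ density for every $e_j\in[b/k,2b/k]$. Consequently the event

$$\mathcal G=\{H_W(\Pi_WK)\le H_0\text{ for all }W\subsetneq S\}$$

has probability tending to one, uniformly, as $H_0\to\infty$.

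*Union bound.* The event $\mathcal G$ depends only on $\mathbb X_S$. Lemma 1 therefore gives

$$P\big(\mathcal G\cap\mathcal E_U(2wn/\sqrt q)\big)\le C_wH_0\,q^{r/2}q^{-m/2}=C_wH_0\,q^{-\nu_r/2}.$$

There are at most $2^kp^r$ competitors for each $r$. By (6), their total probability is at most

$$C_wH_0\sum_{r=1}^k\big(pq^{-\nu/(2k)}\big)^r\to0.$$

So the limiting FWER is at most $C/w$ for each fixed $w$. Letting $w\to\infty$ slowly finishes the proof. ∎

### Proof of Proposition 2(i)

By passing to subsequences, we may assume that $t$ converges in $[0,\infty]$. Fix $\alpha>0$. It suffices to find a selector that makes fewer than $\alpha k$ errors with probability tending to one. Eventually $0<\nu\le n^2/2$, and $n\to\infty$.

**Case $t\to\infty$.** Let $r\ge\alpha k$, and apply Lemma 2 with $\epsilon=2wn/\sqrt q$. Then $N_r=N\le D$, $u\le C_{w,\alpha}t^{-1/2}$ and $(n/\sqrt N)^N\le e^D$. Hence

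$$P(\mathcal E_U(\epsilon))\le C_{w,\alpha}^D\,t^{-\nu/2}.$$

There are at most $e^{k\ell+k}$ competitors. The probability that one of these events occurs is thus at most

$$\exp\Big(k\ell-\frac\nu2\log t+C_{w,\alpha}(\nu+k)\Big).$$

This tends to zero, because $\ell\to\infty$, $t\to\infty$ and $\liminf R>1$. Let $w\to\infty$ slowly.

**Case $t\to0$.** Here $\Sigma_x=I$, $|d|^2=o(1/q)$ and $R\le n^2s^2q/(4k^2\ell)$. So (3) holds for some $\varepsilon>0$. The claim follows from Proposition 4, which is proved independently below.

**Case $t\to t_0\in(0,\infty)$.** Here $\Sigma_x=I$ and $\omega^2:=n^2/k\to\infty$. We adapt successive cancellation from multiple-access coding.

Put $\gamma=(n/k)^{1/4}$ and $\phi_j=x_jx_j^T-I$. Let the weights $e_j$ range over a grid of mesh $1/(k\ell)$ in $[s/k,b/k]$. For $W\subset U$ define

$$M_W=\hat K-\hat vI-\sum_{j\in U\setminus W}e_j\phi_j .$$

Let $\bar M_W$ be $M_W$ with its eigenvalues clipped to $[-\gamma,\gamma]$. For a small fixed $\delta>0$, accept $U$ if some grid weights satisfy, for all $B\subset W\subset U$,

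$$\|\bar M_W\|^2\le n^2\Big(\frac1q+\sum_{j\in W}e_j^2\Big)+\delta\omega^2,\qquad \Big\langle\bar M_W,\sum_{j\in B}e_j\phi_j\Big\rangle\ge n^2\sum_{j\in B}e_j^2-\delta\omega^2. \tag{7}$$

The selector returns any accepted set.

*The true set is accepted.* Round $d$ to grid weights $e$, and put $c^W=d-e\mathbf 1_{S\setminus W}$. Then

$$M_W=F(c^W)+\Delta',\qquad \Delta'=\Delta+(v-\hat v)I,\qquad |c^W|^2=\sum_{j\in W}e_j^2+o(1/k).$$

Consider the at most $2^{k+1}$ vectors $c$ of the form $c^W$ or $e\mathbf 1_B$. On the event $\|\mathbb X_S\|_{op}\le2\sqrt k$, whose probability tends to one, each map $\mathbb X_S\mapsto F(c)$ is $C/\sqrt k$-Lipschitz. Use Lemma 3, then (b) with $u=3\sqrt k$, then a union bound. With probability tending to one, all these vectors satisfy

$$\big|\,\|F(c)\|-n|c|\,\big|\le C,\qquad \operatorname{dist}\big(F(c),\{M:\|M\|_{op}\le\gamma/2\}\big)\le C. \tag{8}$$

By (a) and (4), $\|(v-\hat v)I\|=O_P(k^{-1/2})$ and $\|\operatorname{proj}_{V_S}\Delta'\|=O_P(1)$. Hence $\langle\Delta',F(c)\rangle=O_P(\omega)$ simultaneously for all these $c$. Lemma 3 also gives $\|\Delta'\|^2\le n^2/q+o_P(\omega^2)$ and $\|\Delta'\|_{op}=o_P(\gamma)$. The first inequality in (7) follows.

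Clipping is the Frobenius projection onto an operator norm ball, so (8) gives $\|M_W-\bar M_W\|\le C$. Since $c^W-e\mathbf 1_B=c^{W\setminus B}$, polarization in (8) gives

$$\langle F(c^W),F(e\mathbf 1_B)\rangle=n^2\sum_{j\in B}e_j^2+o(\omega^2).$$

This proves the second inequality in (7).

*Distant sets are rejected.* Fix $U$ with $r\ge\alpha k$, and fix its grid weights. Split $T$ into a fixed number $m$ of nearly equal blocks $B_1,\dots,B_m$. Put

$$W_i=B_i\cup\dots\cup B_m,\qquad g_i=\sum_{j\in B_i}e_j^2,\qquad \tau_i=1/q+g_i+\dots+g_m,\qquad \tau_{m+1}=1/q.$$

The matrix $\bar M_{W_i}$ is determined by $\mathbb Y$, $\mathbb X_S$ and the earlier blocks. The columns in $B_i$ are independent of all these.

Apply Chernoff's bound with parameter $1/(2\tau_i)$. The denominator in (a) tends to one, since $e_j\gamma/\tau_i\le C\gamma\to0$. The conditional probability that (7) holds for $(B_i,W_i)$ is therefore eventually at most

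$$\exp\Big(-\frac{n^2g_i}{4\tau_i}+C\delta n^2\Big),$$

where constants may now depend on $t_0$.

Moreover $\log(\tau_i/\tau_{i+1})\le(1+qg_i)g_i/\tau_i$ and $qg_i\le C/m$. Summing over $i$ gives

$$\Big(1+\frac Cm\Big)\sum_i\frac{g_i}{\tau_i}\ge\log\Big(1+\frac{tr}k\Big)\ge\frac rk\log(1+t).$$

Choose $\varepsilon>0$ with $(1-\varepsilon)\liminf R>1$, then $m$ large, and then $\delta$ small. The product of the $m$ conditional bounds is at most $e^{-(1-\varepsilon)Rr\ell}$. The number of pairs $(U,e)$ with this value of $r$ is at most

$$2^k\binom pr(C\ell)^k\le e^{r\ell+o(k\ell)}.$$

A union bound over $r\ge\alpha k$ completes the proof. ∎

### Proof of Propositions 1(ii) and 2(ii)

We begin with a change of measure, in the manner of the channel coding converse of [16]. The additional point is that the unknown variances consume part of the information in $\mathbb Y$.

**Lemma 4.** *In the setting of Proposition 1 or 2, let $S$ be uniform on a family of $k$-sets. There is a prior on $\theta$, independent of $S$, with the following property. Suppose that an event $\mathcal B$ is determined by $(S,\mathbb X,\mathbb Y)$ and, for each $(\mathbb X,\mathbb Y)$, holds for at most a fraction $f$ of the family. Then, for every fixed $w\ge2$,*

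$$P(\mathcal B)\le C/w+o(1)+e^\zeta(1+t)^{\nu/2}f,\qquad \zeta=C_w(D+k). \tag{9}$$

*If $\Sigma_x=I$, $n\to\infty$ and $t=O(1)$, the prior can be chosen so that $\zeta=o(tD)+O(k)$.*

*Proof.* Take $\theta$ uniform on the cube

$$d_j\in[s/k,(s+\eta)/k],\qquad \sigma^2\in[1-s-2\eta,\ 1-s-2\eta+\eta/k],$$

where $\eta=\min\{b-s,(1-s)/4\}$. This cube lies in $\Theta$, and on it $K\succeq\frac{1-s}2I$. Put $k'=\min(k,D-1)$.

*Step 1: the information about $K$.* We have $E\|K-EK\|^2\le Cn^2/k$, because

$$E\langle x_ix_i^T-I,\ x_jx_j^T-I\rangle=n(n+1)(\Sigma_x)_{ij}^2,\qquad \sum_j(\Sigma_x)_{ij}^2\le\kappa,\qquad \operatorname{Var}v\le C/k.$$

So $\|K-EK\|\le wn/\sqrt k$ except with probability $C/w$.

The possible values of $K$ in this ball contain an $n/\sqrt q$-net of size at most $C_w^D(1+t)^{(\nu+k'+1)/2}$. For $k\ge n$ this is the volume bound in dimension $D=\nu+k'+1$. For fixed $k<n$, write $K=\sigma^2I+LL^T$ with $L$ an $n\times k$ lower trapezoidal matrix. This is a Lipschitz parametrization by $nk-\binom k2+1=\nu+k'+1$ bounded parameters.

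Let $Q$ be the average of $P_{K'}$ over the net. For the nearest net point $K'$, fact (c) shows that the positive part of $\log(dP_K/dP_{K'})$ has mean at most $Cn^2+1$. Thus, except with probability $C/w$,

$$\frac{dP_K}{dQ}(\mathbb Y)\le C_w^D(1+t)^{(\nu+k'+1)/2}. \tag{10}$$

*Step 2: the information spent on $\theta$.* Number the active variables $1,\dots,k$. For $j\le k'$, let $\xi_j=\|\Pi_{\{1,\dots,j-1\}}x_jx_j^T\|^2$. Given the earlier columns, $x_j$ is Gaussian with covariance $\tau I$, where $\tau\ge1/\kappa$. So $\xi_j$ is a quartic Gaussian polynomial with conditional mean at least $2(D-j)/\kappa^2$.

By (f), $E\prod_{j\le k'}(\xi_j/(D-j))^{-1/8}\le C^{k'}$. Also $\prod_{j\le k'}(D-j)\ge(cn^2)^{k'}$. Except with probability $1/w$, the volume of the parallelepiped spanned by $I,x_1x_1^T,\dots,x_{k'}x_{k'}^T$ therefore satisfies

$$\Big(n\prod_{j\le k'}\xi_j\Big)^{1/2}\ge w^{-4}(cn)^{k'}. \tag{11}$$

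Fix any $(S,\mathbb X,\mathbb Y)$ satisfying (11), and consider the condition

$$\|\hat K-K(S,\theta)\|\le wn/\sqrt q. \tag{12}$$

With the other coordinates fixed, (12) confines $(\sigma^2,d_1,\dots,d_{k'})$ to an ellipsoid of volume at most

$$w^4(cn)^{-k'}\Big(\frac{Cwn}{\sqrt{q(k'+1)}}\Big)^{k'+1}.$$

Divide by $(\eta/k)^{k'+1}$ and use $(k/(k'+1))^{(k'+1)/2}\le e^k$. The prior probability of (12) is then at most

$$C_w^{D+k}(1+t)^{-(k'+1)/2}. \tag{13}$$

For $t\le1$ this bound holds trivially.

*Step 3: change of measure.* Under the true law, (10), (11) and (12) hold together except with probability $C/w$. On that event, use (10) to replace the law of $\mathbb Y$ by $Q$. Now $S$, $\theta$ and $(\mathbb X,\mathbb Y)$ are independent. Integration over $\theta$ contributes the factor (13), and integration over $S$ contributes $f$. This proves (9).

*Step 4: the sharper bound for bounded $t$.* Fix $d_j=s/k$ and $\sigma^2=1-s$, so that $v=1$. Let $\pi$ be the centered isotropic Gaussian law on $\mathbb S$ with coordinate variance $2s^2/k$. With $\gamma=(n/k)^{1/4}$, define the subprobability measure

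$$Q=\int_{\|M\|_{op}\le\gamma}P_{(I-M)^{-1}}\,\pi(dM).$$

On the domain of integration, eventually,

$$\log\frac{dP_{(I-M)^{-1}}}{dP_I}\ge\frac q2\langle M,\hat K-I\rangle-\frac{q(1+2\gamma)}4\|M\|^2 .$$

Put $t'=(1+2\gamma)t$. Completing the square gives

$$\frac{dQ}{dP_I}\ge(1+t')^{-D/2}\exp\Big(\frac{tq\|\hat K-I\|^2}{4(1+t')}\Big)\ \pi'(\|M\|_{op}\le\gamma).$$

Here $\pi'$ is isotropic Gaussian, with mean $t(\hat K-I)/(1+t')$ and coordinate variance at most $2s^2/k$. By Lemma 3, the last factor tends to one in probability, and the exponent is $(1+o_P(1))tn^2/4$.

On the other hand, (c) and Lemma 3 bound the conditional mean of $\log(dP_K/dP_I)$ by $(1+o_P(1))tn^2/4$. Its conditional variance is $q\|K-I\|^2/2=o_P(k^2)$. The leading terms cancel, so with probability tending to one,

$$\log\frac{dP_K}{dQ}\le\frac D2\log(1+t)+o(tD)+O(k).$$

Since $D\le\nu+k+1$ and $t=O(1)$, changing measure gives (9) with the stated $\zeta$. ∎

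We now show that a selector that finds even a small part of $S$ would violate (9). Randomized selectors are handled by conditioning on their randomness.

Choose an integer $1\le m\le p/k$, and put $p_0=m\lfloor p/(km)\rfloor\ge p/(2k)$. Form $k$ disjoint groups of $p_0$ variables, and divide each group into cells of size $m$. Let $S$ contain one uniformly chosen variable from each group. Let $\mathcal C(S)$ be the union of the $k$ cells that meet $S$.

Given $S$, the data $(\mathbb X_{\mathcal C(S)},\mathbb Y)$ follow our model with $km$ variables. Let $\tilde S$ be the selector from part (i), applied to this smaller problem. When $m=1$, take $\tilde S=\mathcal C(S)=S$. For an arbitrary selector $\hat S$ in the original problem, consider

$$\mathcal B=\{|S\cap\hat S|\ge\beta k,\ \ |S\setminus\tilde S|\le\alpha k\}.$$

Fix the data. The first condition leaves at most $2^k(p_0/m)^{(1-\beta)k}$ possibilities for $\mathcal C(S)$. Each of these determines $\tilde S$. The second condition then leaves at most $2^km^{\lfloor\alpha k\rfloor}$ possibilities for $S$. Hence Lemma 4 applies with

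$$f=4^k\,m^{\lfloor\alpha k\rfloor-k}\,(m/p_0)^{\beta k}. \tag{14}$$

*Fixed $n$ and $k$.* Take $\beta=1/k$ and $\alpha<1/k$. Put $q_*=q^{\nu/(2k)}$, which is $o(p)$. Along a subsequence on which $q_*$ is bounded, take $m=1$. Along one on which $q_*\to\infty$, take $m=\lceil q_*/a\rceil$, where $a\to\infty$ so slowly that $m\to\infty$ and $a^kq_*/p\to0$.

In both cases $P(\tilde S=S)\to1$, in the second case by Proposition 1(i). By (14), $(1+t)^{\nu/2}f\to0$. Since $w$ is arbitrary, (9) gives $P(\hat S\cap S\ne\emptyset)\to0$.

*Growing $k$.* Pass to a subsequence on which $R\to R_0<1$, $t$ converges in $[0,\infty]$, and $n$ is bounded or tends to infinity. If $t\to\infty$ or $n$ is bounded, then $D+k=o(k\ell)$. Otherwise the sharper form of Lemma 4 applies, and $tD=O(k\ell)$. In every case

$$e^\zeta(1+t)^{\nu/2}\le e^{(R_0+o(1))k\ell}.$$

Fix $\beta\in(0,1)$. If $R_0=0$, take $m=1$. Then $f\le e^{-(\beta+o(1))k\ell}$, so $P(\mathcal B)\to0$.

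If $R_0>0$, take $0<\alpha<\beta(1-R_0)/2$ and $\log m\sim(1-\alpha)R_0\ell$. In the smaller problem the ratio $R$ tends to $1/(1-\alpha)>1$. So $P(|S\setminus\tilde S|\le\alpha k)\to1$ by Proposition 2(i). By (14), the last term of (9) is at most

$$\exp\big\{\big(2\alpha-\beta(1-R_0)+o(1)\big)k\ell\big\}\to0 .$$

Thus $P(|S\cap\hat S|\ge\beta k)\to0$ for every $\beta>0$. These bounds are uniform over selectors, and the infimum over parameters is at most the prior average. Hence $\Psi\to0$. ∎

### Proof of Proposition 3

For $k$-sets $U,U'$ with $|U\setminus U'|=r\ge1$, put

$$H(U,U')=(V_U+V_{U'})\cap V_{U\cap U'}^\perp,\qquad \epsilon_r=t^{-1/3}\sqrt{r\nu}/k .$$

This subspace has dimension at most $2r$. Select any set $U$ that fits and also satisfies

$$\min_{\theta'\in\Theta}\big\|\operatorname{proj}_{H(U,U')}\big(\hat K-K(U,\theta')\big)\big\|\le\epsilon_{|U\setminus U'|}\qquad\text{for every }U'\ne U. \tag{15}$$

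*The true set qualifies.* Eventually $\nu\log t\ge2k\ell\ge2c_0k\log p$. It follows that $q\epsilon_r^2/(r\log p)\to\infty$, uniformly in $r$.

With probability tending to one, $\|K\|_{op}\le C$ and $\|Z\|_{op}\le2\sqrt q$. On this event $Z\mapsto\|\operatorname{proj}_H\Delta\|$ is $C/\sqrt q$-Lipschitz. By (4) and (b), the probability that the event occurs and $\|\operatorname{proj}_{H(S,U')}\Delta\|>\epsilon_r$ is at most $e^{-cq\epsilon_r^2}\le p^{-3r}$. There are at most $p^{2r}$ sets $U'$ for each $r$. So $S$ satisfies (15) with probability tending to one.

*No other set qualifies.* Take $\alpha=c_0/8$. By the proof of Proposition 2(i), except with probability $C/w+o(1)$, the set $S$ fits and every fitting set has $r<\alpha k$.

Suppose that such a set $U\ne S$ satisfies (15), and take $U'=S$. On $V_U+V_S$, the projection onto $H(U,S)$ agrees with $\Pi_{U\cap S}$. By the triangle inequality, $\mathcal E_U(2\epsilon_r)$ occurs. Lemma 2 with $u=2t^{-1/3}\sqrt\nu/n$ gives

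$$P(\mathcal E_U(2\epsilon_r))\le(C_wn)^r(Ct^{-1/3})^{N_r-r}.$$

Since $\nu\ge4n+4$ and $n=o(k)$, we eventually have

$$N_r-r\ge\nu\min\Big\{1,\frac r{4n+4}\Big\}\ge\frac{\nu r}{\alpha k}.$$

The probability is therefore eventually at most

$$p^r\exp\Big(-\frac{r\nu\log t}{4\alpha k}\Big)\le p^{\,r-c_0r/(2\alpha)}=p^{-3r}.$$

Sum over the at most $p^{2r}$ competitors and over $r\ge1$. Then let $w\to\infty$ slowly. ∎

### Proof of Proposition 4

Put $B=\hat K-\hat vI$ and $\tau=1/q+|d|^2$. Condition (3) implies that $n\to\infty$ and $n\sqrt\tau=o(n^2/k)$. By Lemma 3,

$$\|B\|^2\le(1+o_P(1))n^2\tau,\qquad \min(1,t)\,\|B\|_{op}=o_P(1).$$

Choose $\delta>0$ with $(1-\delta)^2(1+\varepsilon/4)>1$. Set $y=(1-\delta)sn^2/k$ and $\lambda=y/(2n^2\tau)$, and note that $\lambda\le C\min(1,t)$.

An inactive column is independent of the traceless matrix $B$. By (a), on an event of probability tending to one,

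$$P(\Lambda_j\ge y\mid B)\le\exp\Big(-(1-o(1))\frac{y^2}{4n^2\tau}\Big)\le e^{-(1+c_\varepsilon)\ell}$$

for some $c_\varepsilon>0$. Since $p=ke^\ell$, only $o_P(k)$ inactive scores reach $y$.

For an active column, put $\psi_j=x_jx_j^T-|x_j|^2I/n$. Then

$$\Lambda_j=\langle\hat K,\psi_j\rangle=d_j|x_j|^4\Big(1-\frac1n\Big)+\sum_{i\in S\setminus\{j\}}d_i\langle x_ix_i^T-I,\psi_j\rangle+\langle\Delta,\psi_j\rangle .$$

The first term is $(1+o_P(1))d_jn^2$. The other two are $O_P(n\sqrt\tau)$, by (a) and (4). So $P(\Lambda_j\le y)\to0$ uniformly in $j\in S$, and all but $o_P(k)$ active scores exceed $y$. The $k$ largest scores therefore contain all but $o_P(k)$ active variables. ∎

### Proof of Proposition 5

Samples can be discarded, so it suffices to consider $n=\lceil(1+\varepsilon)n_*\rceil$ and $n=\lfloor(1-\varepsilon)n_*\rfloor$. Both are $o(k)$. Put $a=2k\ell/\log(1+t)$, so that $n_*^2/2=k+a$ and $R=\nu/a$.

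In the first case, eventually $\nu\ge(1+\varepsilon)a+\varepsilon k$. Hence $R\ge1+\varepsilon$ and $\nu\ge4n+4$. In the second case, eventually $D\le(1-\varepsilon)(k+a)$, so $R\le1-\varepsilon$. Propositions 2 and 3 give the claims. ∎
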